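# Meta-Thompson Sampling Is Minimax Optimal for Categorical Meta-Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent faces $m$ bandit tasks of $n$ rounds, all drawn from one of $L$ candidate priors. We show that the worst-case cost of not knowing which one is $\Theta(n\min\{m,\sqrt{mL}\})$, and that MetaTS (Kveton et al., 2021) attains this rate without forced exploration. The lower bound holds for every algorithm, uses $O(n^2)$ arms, and allows $L$ to be exponential in $n$. Learning a prior can therefore take $\Omega(L)$ tasks, and $L^{1-o(1)}$ tasks even with Bernoulli rewards. The cause is correlation between arms: when the candidates factor across $K$ arms, MetaTS needs only $\tilde O(K\log L)$ tasks. We also show that sampling the prior cannot in general be replaced by marginalizing it, as later algorithms do. In one factored Bernoulli problem, MetaTS pays $O(n)$ in total, while marginalization pays $\Omega(n)$ in each of $\exp(\Omega(\sqrt n\log n))$ tasks.

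## 1. Introduction

In a *stochastic bandit*, an agent repeatedly chooses among arms whose mean rewards it must learn by trying them. *Thompson sampling (TS)* chooses each arm with the posterior probability that it is best, and so it needs a prior. When many similar bandits are solved in sequence, such as one per user of a recommender system, the prior itself can be learned.

Kveton et al. (2021) proposed MetaTS for this purpose. Before each task, it draws a prior from a posterior over priors and runs TS with it. In Gaussian bandits, they bounded the cost of learning the prior by $\tilde O(Kn^2\sqrt m)$, plus $\tilde O(Km)$ for pulling every arm once per task. Their other model, where the true prior is one of $L$ candidates, was not analyzed. Later work integrated the prior out instead of drawing it, and obtained better Gaussian bounds (Basu et al., 2021; Hong et al., 2022). This suggests that the draw is a weakness. One may also expect that choosing among $L$ candidates costs a factor of $\log L$, as in supervised learning. Both expectations are false in general.

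This paper has three contributions. First, we prove that any algorithm can be made to lose $\Omega(n\min\{m,\sqrt{mL}\})$ relative to TS with the true prior. A second construction forces nearly $L$ tasks in Bernoulli bandits with $\mathrm{polylog}(L)$ arms. Second, we show that unmodified MetaTS matches the lower bound up to an absolute constant, and that its dependence on $L$ becomes logarithmic for factored priors. Third, we construct a problem where MetaTS identifies the prior in $O(n)$ tasks, while the marginalizing algorithm learns nothing about it for $\exp(\Omega(\sqrt n\log n))$ tasks.

## 2. Setting

Let $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. We write $\mathrm{TV}$ for total variation, $\mathrm{KL}$ for relative entropy, and $h^2(M,M')=1-\int\sqrt{dM\,dM'}$ for the squared Hellinger distance. Recall that $\mathrm{TV}\le\sqrt2\,h$.

A *problem instance* is a vector of arm means $\theta\in[0,1]^K$. An arm with mean $x$ returns independent rewards from a known distribution on $[0,1]$ determined by $x$. An *instance prior* is a distribution of $\theta$. It is *factored* if the entries of $\theta$ are independent.

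The agent knows priors $P^{(1)},\dots,P^{(L)}$ and a *categorical meta-prior* $Q$ on $[L]$. A hidden index $j_*\sim Q$ is drawn once, and $P_*=P^{(j_*)}$. In each task $s\in[m]$, a fresh instance is drawn from $P_*$ and played for $n$ rounds. In round $t$, the agent pulls arm $A_{s,t}$ and receives reward $Y_{s,t}$.

For a single-task policy $\pi$, let $M(P,\pi)$ be the law of its history when $\theta\sim P$, and let $V(P,\pi)$ be its expected total reward. Let $\pi_P$ be TS with prior $P$, defined arbitrarily on histories that are impossible under $P$, and let $\pi_j=\pi_{P^{(j)}}$. The *excess regret* of an agent is

$$\Gamma(m,n;Q)=\mathbb E\Big[m\,V(P_*,\pi_{P_*})-\sum_{s=1}^m\sum_{t=1}^nY_{s,t}\Big].$$

This is the Bayes regret of the agent minus that of TS with the true prior, averaged over $j_*\sim Q$.

## 3. Algorithms

We compare three existing algorithms.

**OracleTS** runs $\pi_{P_*}$ in every task. Its excess regret is zero.

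**MetaTS** (Kveton et al., 2021) maintains the *meta-posterior* $w_s$, which is the law of $j_*$ given tasks $1,\dots,s-1$. It draws $j_s\sim w_s$ and runs $\pi_{j_s}$ throughout task $s$.

**AdaTS** (Basu et al., 2021) pulls each arm with the probability that it is optimal in the current task, given all observations so far. Equivalently, it redraws the prior from the current meta-posterior in every round. HierTS (Hong et al., 2022) is the same policy when tasks are sequential.

We add no forced pulls to any of them.

## 4. Analysis

Sections 4.1 and 4.2 give the lower and upper bounds, and Section 4.3 interprets them. The lemmas used in the proofs are collected in Section 4.4. Section 4.5 treats Bernoulli rewards.

### 4.1 Lower Bound

**Theorem 1.** *Let $n\ge4$, $m\ge1$, and $2\le L\le n^{n/2}$. There is a problem with $K<64n^2$ arms and a uniform meta-prior $Q$ over $L$ priors in which every agent has*

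$$\Gamma(m,n;Q)\ge\frac n{700}\min\{m,\sqrt{mL}\}.$$

*Proof.* We hide the location of the good arms in $L$ overlapping groups of arms. Reading one group takes most of a task, and the group of the true prior reveals the location slightly more often than the others.

**Groups.** Choose a prime $q\in(4n,8n)$, and set $N=q-1$ and $k=\lceil3n/4\rceil$. The arms are the pairs $(a,b)\in(\mathbb F_q\setminus\{0\})\times\mathbb F_q$, and we call $a$ the *row*. Choose distinct polynomials $c_1,\dots,c_L$ over $\mathbb F_q$ of degree less than $n/2$, and define the groups

$$G_i=\{(a,c_i(a)):a\ne0\}.$$

Two groups share fewer than $n/2$ arms. Since $2k-n/2\ge n$, a set of at most $n$ arms contains $k$ arms of at most one group.

**Priors.** Let $\varepsilon=\frac1{12}\min\{1,\sqrt{L/m}\}$ and let $\eta\in(0,1/2)$ be small. Arms with means below $1/2$ pay their mean exactly, and the other arms are Bernoulli. An instance from $P^{(j)}$ is generated as follows.

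1. Draw a row $Z$ uniformly. Independently, draw independent bits $B_1,\dots,B_L$, where $B_j$ has mean $1/2+\varepsilon$ and the others have mean $1/2$.
2. For each $i$ independently, draw a polynomial $f_i$ of degree less than $k$, uniformly subject to $f_i(0)=B_iZ$.
3. If $a\ne Z$, the mean of arm $(a,b)$ is a fixed one-to-one encoding, into $[0,\eta]$, of its *shares* $(f_i(a))_{i:(a,b)\in G_i}$.
4. Arm $(Z,c_j(Z))$ has mean $1$. The other arms in row $Z$ have mean $1-\eta$.

A pull in row $Z$ is a *hit*. A task *opens* $G_i$ if it pulls $k$ distinct arms of $G_i$ outside row $Z$. Let $T_i$ be the number of tasks that open $G_i$. Each task opens at most one group, so $\sum_iT_i\le m$.

In the *idealized model*, all arms in row $Z$ pay $1$. It can be coupled with the real model so that their histories differ with probability at most $mn\eta$. The expected real reward of any agent is therefore at most its expected number of idealized hits plus $2m^2n^2\eta$. Let $\mathbb P_j$ be the law of the idealized $m$-task history when $j_*=j$. Let $\mathbb P_0$ be this law when $\varepsilon$ is replaced by $0$, in which case it does not depend on $j$.

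**Regret.** Define

$$W_0=\sum_{t=1}^n\frac tN,\qquad W=\sum_{t=k+1}^n\Big(1-\frac tN\Big)\ge\frac34(n-k).$$

Lemmas 3 and 4(a) give

$$\Gamma(m,n;Q)\ge\varepsilon mW-\varepsilon(n-k)\frac1L\sum_{j=1}^L\mathbb E_j[T_j]-2m^2n^2\eta .$$

By Lemma 4(b) and Pinsker's inequality, $\mathbb E_j[T_j]\le\mathbb E_0[T_j]+m\varepsilon\sqrt{2\,\mathbb E_0[T_j]}$. Averaging over $j$ and using concavity,

$$\frac1L\sum_{j=1}^L\mathbb E_j[T_j]\le\frac mL+m\varepsilon\sqrt{\frac{2m}L}\le\frac{5m}8 .$$

Since $n-k=\lfloor n/4\rfloor\ge n/7$, we obtain

$$\Gamma(m,n;Q)\ge\frac{\varepsilon mn}{56}-2m^2n^2\eta=\frac n{672}\min\{m,\sqrt{mL}\}-2m^2n^2\eta .$$

A sufficiently small $\eta$ gives the claim. ∎

### 4.2 Upper Bound

**Theorem 2.** *For any meta-prior over $L$ priors and any number of arms, MetaTS satisfies*

$$\Gamma(m,n;Q)\le n\min\{m,\sqrt{2mL}\}.\tag{1}$$

*If all $L$ priors are factored, it also satisfies*

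$$\Gamma(m,n;Q)\le20n\sqrt{Km\log(em)\log L}+10n.\tag{2}$$

*Proof.* The bound $mn$ is trivial. Fix task $s$ and condition on the earlier tasks. Write $w=w_s$ and $\bar P=\sum_jw_jP^{(j)}$. The indices $j_*$ and $j_s$ are independent with law $w$, so the expected excess regret in this task is

$$\gamma_s=\sum_jw_j\big(V(P^{(j)},\pi_j)-V(\bar P,\pi_j)\big).\tag{3}$$

Let $h_{s,j}=h(M(P^{(j)},\pi_j),M(\bar P,\pi_j))$. The reward of a task lies in $[0,n]$, and thus $\gamma_s\le\sqrt2\,n\sum_jw_jh_{s,j}$.

Given $j_s=i$, the task history has law $M(\bar P,\pi_i)$, and Bayes' rule multiplies $w_j$ by $dM(P^{(j)},\pi_i)/dM(\bar P,\pi_i)$. Therefore

$$\mathbb E\big[\sqrt{w_{s+1,j}}\big]=\sqrt{w_j}\Big(1-\sum_iw_i\,h^2\big(M(P^{(j)},\pi_i),M(\bar P,\pi_i)\big)\Big)\le\sqrt{w_j}-w_j^{3/2}h_{s,j}^2 .$$

Since $\sum_j\sqrt{w_{s,j}}\le\sqrt L$, telescoping gives $\mathbb E\sum_{s,j}w_{s,j}^{3/2}h_{s,j}^2\le\sqrt L$. By the Cauchy–Schwarz inequality,

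$$\mathbb E\sum_{s,j}w_{s,j}h_{s,j}\le\Big(\mathbb E\sum_{s,j}\sqrt{w_{s,j}}\Big)^{1/2}L^{1/4}\le\sqrt{mL}.$$

This proves (1).

For (2), define

$$I(w)=\sum_{i,j}w_iw_j\,\mathrm{KL}\big(M(P^{(j)},\pi_i)\,\|\,M(\bar P,\pi_i)\big).$$

This is the expected decrease in the entropy of the meta-posterior during the task. Hence $\sum_s\mathbb E[I(w_s)]\le\log L$. Because $V$ is linear in the prior, (3) and Lemma 5 give

$$\gamma_s\le10n/m+20n\sqrt{K\log(em)\,I(w_s)}.$$

Summing over $s$ and applying the Cauchy–Schwarz inequality proves (2). ∎

### 4.3 Discussion

Theorem 1 and (1) match in $m$, $n$, and $L$ simultaneously. In the worst case over categorical meta-priors, no algorithm improves on MetaTS by more than a constant factor. In particular, forced exploration does not improve the rate.

The rate is not an artifact of comparing with TS. The proof of Theorem 2 works for any map $P\mapsto\pi_P$, including the one that returns the Bayes-optimal policy. Theorem 1 only becomes easier against that stronger oracle.

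Now consider how many tasks are needed before the excess regret per round falls below a small constant. By (2), $\tilde O(K\log L)$ tasks suffice for factored priors of any shape. By Theorem 1, correlated priors can require $\Omega(L)$ tasks. For $K<64n^2$ and $L\approx n^{n/2}$, the two counts are $\tilde O(n^3)$ and $\Omega(n^{n/2})$.

A lower bound of this size needs many arms. A prior-free algorithm has regret $O(\sqrt{Kn})$ per task (Audibert & Bubeck, 2009), so an unavoidable excess of order $n$ per task requires $K=\Omega(n)$.

### 4.4 Key Lemmas

The following lemmas are proved in Appendix A. The first two concern the construction in Theorem 1. Since TS is suboptimal in general, an agent could offset its ignorance of the prior by playing each task better than TS does. These lemmas rule this out, because the term $W_0+W/2$ is exactly the same in both.

**Lemma 3.** *For every $j$, $V(P^{(j)},\pi_j)\ge W_0+(1/2+\varepsilon)W$.*

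**Lemma 4.** *For every agent and every $j$:*

*(a) the expected number of hits under $\mathbb P_j$ is at most $m(W_0+W/2)+\varepsilon(n-k)\,\mathbb E_j[T_j]$;*

*(b) $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\varepsilon^2\,\mathbb E_0[T_j]$.*

The third lemma is what replaces forced exploration. Kveton et al. (2021) pointed out that lower bounds on the pull counts of misspecified TS are hard to obtain. We avoid them by ranking the pull counts under one sampled prior against those under another.

**Lemma 5.** *Suppose that all priors are factored, and draw $P$ and $P'$ independently according to $w$. Then, for any $m\ge1$,*

$$\mathbb E\,\mathrm{TV}\big(M(P,\pi_P),M(P',\pi_P)\big)\le\frac{10}m+20\sqrt{K\log(em)\,I(w)}.$$

### 4.5 Beyond Noiseless Rewards

In Theorem 1, a single noiseless reward can carry many shares. The exponential number of tasks does not depend on this feature.

**Theorem 6.** *For all sufficiently large $n$, there is a Bernoulli bandit problem with $K\le n^3$ arms and a uniform meta-prior $Q$ over $L=n^{\lfloor n/\log^3n\rfloor}$ priors in which every agent has*

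$$\Gamma(m,n;Q)\ge mn/20\quad\text{for all }m\le m_0,\qquad\text{where }m_0=L^{1-o(1)}.$$

The proof is in Appendix C. Thus, for general priors in Bernoulli bandits, no algorithm has excess regret $\mathrm{poly}(K,n,\log L)\,m^\alpha$ for any fixed $\alpha<1$.

## 5. Comparison with AdaTS

AdaTS uses the exact posterior, whereas MetaTS spends a whole task on a prior that may be wrong. This commitment can be essential, because some features of a prior are visible only when one arm is pulled many times within one task.

**Theorem 7.** *Let $n\ge160$ and $k\ge2$ be integers. There is a Bernoulli bandit problem with $K=n+1$ arms and a uniform meta-prior $Q$ over $L=n$ factored priors with the following properties.*

*(a) AdaTS has $\Gamma(m,n;Q)\ge mn/50$ for all $m\le(k+1)!/(2n)$. If $k\ge n$, this holds for all $m$.*

*(b) If $n\ge40k^2$, then for all $m$, MetaTS draws a wrong prior in at most $32n$ tasks in expectation, and $\Gamma(m,n;Q)\le32n+4n^2/k^2$.*

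For $n=40k^2$, the excess regret of MetaTS never exceeds $192n$, while that of AdaTS is linear in $mn$ for $\exp(\Omega(\sqrt n\log n))$ tasks. For $k=n$, the theorem shows that AdaTS satisfies no sublinear analogue of (1) or (2).

*Proof.* Let $\Delta=1/(8k^2)$. Lemma 9 in Appendix B gives distributions $F_0$ and $F_1$ whose first $k$ moments agree and whose common mean is at most $1/2$. The distribution $F_1$ has mass $1/4$ at $1$, and all other mass of both lies in $[0,1-2\Delta]$.

The arms are $0,1,\dots,n$. Under $P^{(j)}$, we set $\theta_0=1-\Delta$, and independently draw $\theta_j\sim F_1$ and $\theta_i\sim F_0$ for every other $i$. The optimal arm is $j$ if $\theta_j=1$, and $0$ otherwise.

**OracleTS.** Policy $\pi_j$ pulls only arms $0$ and $j$, and it abandons arm $j$ after its first zero. Each pull of arm $j$ costs at most $1-\theta_j$, which is the probability of a zero. So these pulls cost at most $1$ in expectation, and the regret of $\pi_j$ under any of the priors is at most $1+n\Delta$.

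After $r$ ones and no zeros from arm $j$, the posterior odds against $\theta_j=1$ are at most $3(1-2\Delta)^r$. These odds bound the expected number of pulls of arm $0$ before the next pull of arm $j$. Summing over $r\ge0$,

$$\mathbb E[\text{pulls of arm }0\mid\theta_j=1]\le\frac3{2\Delta}.\tag{4}$$

The regret of OracleTS per task is therefore at most $\frac14\cdot\frac32+\frac34\cdot1=\frac98$.

**AdaTS.** Call a history *shallow* if no arm $i\ge1$ has been pulled more than $k$ times in any one task. The likelihood of a shallow history involves only the first $k$ moments of $F_0$ and $F_1$, so the meta-posterior is exactly uniform. AdaTS then pulls each arm $i\ge1$ with probability at most $1/n$. The probability equals $1/(4n)$ if the arm has not yet been pulled in the current task.

The probability that shallowness is first lost in a given task is thus at most

$$n\binom n{k+1}n^{-(k+1)}\le\frac n{(k+1)!},$$

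and it is zero when $k\ge n$. In both cases of (a), the history is shallow in every round with probability at least $1/2$.

In round $t$ of a task, at least $n-t+1$ of the arms $i\ge1$ are unpulled. Each has posterior mean at most $1/2$, so pulling it costs at least $1/2-\Delta\ge15/32$ in expectation. The regret per task is at least

$$\frac12\sum_{t=1}^n\frac{n-t+1}{4n}\cdot\frac{15}{32}\ge\frac{15n}{512}\ge\frac n{50}+\frac98 .$$

This proves (a).

**MetaTS.** Run $\pi_i$, and let $E$ be the event that arm $i$ is pulled at least $2/\Delta$ times and its first $2/\Delta$ rewards are all ones. If $\theta_i\sim F_0$, then $\mathbb P(E)\le e^{-4}<1/32$. If $\theta_i\sim F_1$, then $\mathbb P(E)\ge1/8$ by (4), Markov's inequality, and $n\ge5/\Delta$. So, for $i\ne j$ and $\pi\in\{\pi_i,\pi_j\}$,

$$h^2\big(M(P^{(i)},\pi),M(P^{(j)},\pi)\big)\ge\tfrac12\big(\sqrt{1/8}-\sqrt{1/32}\big)^2=\tfrac1{64}.$$

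Condition on $j_*=j$, fix $i\ne j$, and let $S_s=\sqrt{w_{s,i}/w_{s,j}}$. A task played with policy $\pi$ multiplies $S_s$ in expectation by $1-h^2(M(P^{(i)},\pi),M(P^{(j)},\pi))$. Given the earlier tasks, we have

$$\mathbb E[S_{s+1}]\le S_s-\frac{S_s(w_{s,i}+w_{s,j})}{64}\le S_s-\frac{w_{s,i}}{32},$$

where the last step uses $w_{s,i}+w_{s,j}\ge2\sqrt{w_{s,i}w_{s,j}}$. Since $S_1=1$, it follows that $\sum_s\mathbb E[w_{s,i}]\le32$. There are thus at most $32n$ wrong draws in expectation. Each adds at most $1+n\Delta$ to the excess regret, and a correct draw adds nothing. This proves (b). ∎

## 6. Related Work

The setting and MetaTS are due to Kveton et al. (2021). For Gaussian priors, the cost of learning the prior was reduced to $\tilde O(\sqrt{mn})$ by Basu et al. (2021), Hong et al. (2022), and Peleg et al. (2022), and was studied in pricing by Bastani et al. (2022). Hong et al. note the lack of a matching lower bound. Basu et al. define AdaTS for categorical meta-priors but do not analyze that case. Our priors are not Gaussian, so our results do not conflict with these guarantees.

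The closest lower bound is that of Simchowitz et al. (2021). They show that a total variation error $\epsilon$ in the prior can cost TS order $n^2\epsilon$, also using deterministic rewards that reveal the best arm. Their bound concerns TS with a fixed wrong prior. Theorems 1 and 6 hold for every learning algorithm, and we know of no earlier bound that determines the dependence on $L$.

The closest upper bound is that of Guha (2026). It gives an $O(\sqrt m)$ price for posterior sampling over priors with independent arms and finite reward alphabets, with the other parameters fixed. Our bound (2) allows any bounded rewards and is polynomial in $K$ and $n$. Guha also observes that Bernoulli priors with matching moments cannot be distinguished by a few pulls, and that optimizing each task separately can lose linearly in $m$. That per-round resampling can prevent deep exploration is known for Markov decision processes (Russo et al., 2018). Theorem 7 establishes such an effect in ordinary bandits and uses it to separate MetaTS from AdaTS.

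Several of our tools are borrowed. Theorem 1 combines secret sharing (Shamir, 1979), polynomial designs (Nisan & Wigderson, 1994), and the averaging argument of Auer et al. (2002). Bound (1) is a direct adaptation of the information-ratio method (Russo & Van Roy, 2016), with the square-root potential of Lattimore & Szepesvári (2019). Lemma 8 is a version of the classical Hellinger-process and Lenglart inequalities (Jacod & Shiryaev, 2003). Moment matching is standard in estimation (Lepski et al., 1999), and posterior-odds analyses of TS appear in Bubeck & Liu (2013) and Liu & Li (2016).

## 7. Conclusions

We determined the minimax cost of learning which of $L$ priors generates a sequence of bandit tasks, and showed that MetaTS attains it. Correlation between arms can make this cost exponentially larger than it is for factored priors. The step that later algorithms removed, committing to one sampled prior for a whole task, can decide whether the prior is learned at all.

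The results have limitations. First, our upper bounds are in expectation over the true prior, whereas the Gaussian bound of Kveton et al. (2021) holds with high probability. Second, the hard problems have more arms than rounds, and those in Theorems 1 and 6 contain near ties. We do not determine the rate for $K\ll n$. Finally, we do not claim that (2) is tight, and Theorem 7 uses finitely supported priors rather than beta priors.

## A. Proofs of the Key Lemmas

A polynomial of degree less than $k$ corresponds one-to-one to its values at any $k$ points. Also, $f_1,\dots,f_L$ are independent given $Z$. Consequently, given $Z$ and the history of the current task, the shares in a newly pulled arm outside row $Z$ are independent, and the following holds.

**(S)** The new share of $f_i$ is uniform if fewer than $k-1$ shares of $f_i$ are known. If exactly $k-1$ are known, it is a one-to-one function of $B_i$, which still has its prior law, and it reveals $f_i(0)=B_iZ$. If at least $k$ are known, it is determined by them.

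Call a task history *blind* if it contains no hit and no opened group has revealed a nonzero value. By (S), the likelihood of a blind history is the same for every value of $Z$ among the rows not yet pulled. Hence $Z$ is uniform on those rows given a blind history.

**Proof of Lemma 3.** The unique optimal arm is $(Z,c_j(Z))$. So $\pi_j$ pulls $(a,c_j(a))$, where $a$ is drawn from the posterior of $Z$. It can open no group other than $G_j$, and all of its hits pay $1$.

While the history is blind, $\pi_j$ tries new rows in uniformly random order. Once the history is not blind, it knows $Z$ and hits in every later round. After $k$ misses, it has opened $G_j$. The probability of a hit in round $t$ is therefore $t/N$ if $t\le k$ or $B_j=0$, and $1$ if $t>k$ and $B_j=1$. Summing over $t$ gives $W_0+(1/2+\varepsilon)W$ expected hits. ∎

**Proof of Lemma 4.** Condition on the earlier tasks, so that the agent is a single-task policy. First take $\varepsilon=0$. Let $U_t=0$ if the history after round $t$ is not blind. Otherwise, let $U_t=2$ if a group has been opened and $U_t=1$ if not.

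Given a blind history, the pull in round $t$ misses with probability at least $\frac{N-t}{N-t+1}$. If that miss opens a group, the history stays blind with probability $1/2$, and the weight doubles. At most one group is ever opened, so

$$\mathbb E[U_t]\ge\frac{N-t}{N-t+1}\,\mathbb E[U_{t-1}],\qquad\text{and hence}\qquad\mathbb E[U_t]\ge1-\frac tN.$$

For $t\le k$, no group is open before round $t$, and a miss in round $t$ has probability at least $\frac{N-t}{N-t+1}\mathbb E[U_{t-1}]\ge1-t/N$. For $t>k$, a miss has probability at least $\mathbb E[U_t]/2\ge(1-t/N)/2$. The expected number of hits is thus at most $W_0+W/2$.

Now raise the mean of $B_j$ to $1/2+\varepsilon$. By (S), given $Z$ and the history, every observation keeps its conditional law except the one that opens $G_j$. In particular, the probability of opening $G_j$ is unchanged. The law of that one observation changes by $\varepsilon$ in total variation. It is a miss, and at most $n-k$ rounds follow it. So the expected number of hits grows by at most $\varepsilon(n-k)$ times the probability of opening $G_j$. Summing over tasks under $\mathbb P_j$ proves (a).

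For (b), record each task's $Z$ at the start of its history, without showing it to the agent. This can only increase the divergence. By the chain rule and (S),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\mathbb E_0[T_j]\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\varepsilon)\big)=-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0[T_j]\le4\varepsilon^2\,\mathbb E_0[T_j].\qquad∎$$

**Proof of Lemma 5.** Draw a third prior $P''$ independently according to $w$. Draw $\theta\sim P'$, and then a table $X$ of $n$ rewards for each arm, where the $r$-th pull of arm $i$ returns $X_{i,r}$. Run $\pi_P$ and $\pi_{P''}$ on this same table with independent randomization. Let $N_i$ and $N_i''$ be their numbers of pulls of arm $i$.

Under a factored prior, the conditional law of the next reward of an arm depends only on the earlier rewards of that arm. Let $d_{i,r}$ be the squared Hellinger distance between the laws of $X_{i,r}$ given $X_{i,1},\dots,X_{i,r-1}$ under $P$ and under $P'$. Define

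$$g_i(x)=\sum_{r\le x}d_{i,r},\qquad D=\sum_ig_i(N_i),\qquad D''=\sum_ig_i(N_i'').$$

We apply Lemma 8 conditionally on $(P,P',P'')$, treating each choice of arm and each reward as separate steps. The choices contribute zero distance, because both laws use the same policy. This gives

$$\mathbb E\,\mathrm{TV}\big(M(P,\pi_P),M(P',\pi_P)\big)\le10\,\mathbb E\sqrt{D\wedge1},\tag{5}$$

$$\mathbb E[D''\wedge1]\le4\,\mathbb E\,h^2\big(M(P,\pi_{P''}),M(P',\pi_{P''})\big)\le4I(w).\tag{6}$$

To verify the last inequality, fix $P''$. Let $p_j$ be the density of $M(P^{(j)},\pi_{P''})$ and let $\bar p=\sum_jw_jp_j$. By the Cauchy–Schwarz and Jensen inequalities,

$$1-\mathbb E\,h^2=\int\Big(\sum_jw_j\sqrt{p_j}\Big)^2\ge\Big(\sum_jw_j\int\sqrt{p_j\bar p}\Big)^2\ge\exp\Big(-\sum_jw_j\mathrm{KL}(p_j\|\bar p)\Big).$$

Now use $e^{-x}\ge1-x$ and average over $P''$.

It remains to compare $D$ with $D''$. Let $\kappa_i$ be the function $x\mapsto\mathbb P(N_i''\ge x\mid P',X)$ evaluated at $x=N_i$, and let $\kappa=\min_i\kappa_i$. Given $(P',X)$, the pairs $(P,N)$ and $(P'',N'')$ are independent and identically distributed. Hence $\mathbb P(\kappa_i\le u)\le u$, and so $\mathbb P(\kappa\le u)\le Ku$.

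Each $g_i$ is nonnegative and nondecreasing. When $D>0$, this implies

$$D''\wedge1\ge\frac{D\wedge1}D\sum_ig_i(N_i)\,\mathbf 1\{N_i''\ge N_i\}.$$

Taking the expectation given $(P,P',X,N)$ first, we get $\mathbb E[D''\wedge1]\ge\mathbb E[\kappa(D\wedge1)]$. Moreover,

$$\mathbb E[\kappa^{-1}\wedge Km]\le\int_0^{Km}\Big(1\wedge\frac Ky\Big)dy=K\log(em).$$

The event $\kappa\le1/(Km)$ has probability at most $1/m$. Applying the Cauchy–Schwarz inequality on its complement,

$$\mathbb E\sqrt{D\wedge1}\le\frac1m+\sqrt{K\log(em)\,\mathbb E[D''\wedge1]}.$$

Together with (5) and (6), this proves the lemma. ∎

## B. Technical Lemmas

**Lemma 8.** *Let $M$ and $M'$ be laws of a finite sequence of real random variables. Let $d_t$ be the squared Hellinger distance between their conditional laws for step $t$ given the past, and let $D=\sum_td_t$. With expectations under $M'$,*

$$\mathbb E[D\wedge1]\le4h^2(M,M'),\qquad\mathrm{TV}(M,M')\le10\,\mathbb E\sqrt{D\wedge1}.$$

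*Proof.* Let $\xi_t$ be the square root of the ratio of the conditional densities of step $t$ under $M$ and $M'$, and let $\Lambda=\prod_t\xi_t$. Given the past, $\xi_t$ has mean $1-d_t$ and second moment at most $1$. Writing $h=h(M,M')$, we have

$$\mathbb E\Lambda=1-h^2,\qquad\mathbb E(1-\Lambda)^2\le2h^2,\qquad\mathrm{TV}(M,M')=\mathbb E(1-\Lambda^2)_+\le2\,\mathbb E(1-\Lambda)_+.$$

Since $(1-d)e^d\le1$, we have $\mathbb E[\Lambda e^D]\le1$, and so $\mathbb E[\Lambda D]\le h^2$. Since $2\Lambda+(1-\Lambda)^2\ge1$, we also have $D\wedge1\le2\Lambda D+(1-\Lambda)^2$. The first claim follows.

For the second claim, let $\psi(y)=(1-y)_+^2$. Given the past, $\mathbb E\,\psi(y\xi_t)\le\psi(y)+2d_t$ for all $y\ge0$. For $y\le1$, this follows by expanding $(1-y\xi_t)^2$. For $y>1$, it follows from $\psi(y\xi_t)\le\psi(\xi_t)$.

Fix $x\in(0,1)$, and let $\Lambda_x$ be the product of $\xi_t$ over the steps with $d_1+\dots+d_t\le x^2$. This condition is determined before step $t$, so $\mathbb E\,\psi(\Lambda_x)\le2\,\mathbb E[D\wedge x^2]$. As $\Lambda_x=\Lambda$ when $D\le x^2$, Markov's inequality gives

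$$\mathbb P(1-\Lambda>x)\le\mathbb P(D>x^2)+2\,\mathbb E[(D/x^2)\wedge1].$$

Let $u=\sqrt{D\wedge1}$. Integrating over $x\in(0,1)$ yields $\mathbb E(1-\Lambda)_+\le\mathbb E[u+2(2u-u^2)]\le5\,\mathbb Eu$. ∎

**Lemma 9.** *For every integer $k\ge2$, there are finitely supported distributions $F_0$ and $F_1$ on $[0,1]$ with equal moments up to order $k$ and mean at most $1/2$, such that $F_1(\{1\})=1/4$ and all other mass of both lies in $[0,1-1/(4k^2)]$.*

*Proof.* Consider the Fejér kernel

$$\Phi(\phi)=\frac{\sin^2(k\phi)}{k\sin^2\phi}=\sum_{|u|<k}\Big(1-\frac{|u|}k\Big)e^{2\mathrm iu\phi},\qquad\Phi(0)=k.$$

For $b\in\{0,1\}$, take the nodes $\phi=\frac\pi{2k}\big(\ell+\frac{1-b}2\big)$ with $\ell=0,\dots,2k-1$. Let $\nu_b$ place mass $\Phi(\phi)/(2k)$ at $\cos^2\phi$ for each node.

For $0\le r\le k$, the function $\Phi(\phi)\cos^{2r}\phi$ is a linear combination of $e^{2\mathrm iu\phi}$ with $|u|<2k$. Its average over either set of nodes equals its constant coefficient. So $\nu_0$ and $\nu_1$ are probability measures with equal moments up to order $k$.

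The node $\phi=0$ gives $\nu_1(\{1\})=1/2$. Every other node has $\sin\phi\ge\sin\frac\pi{4k}\ge\frac1{2k}$. Finally, let $F_b$ be the equal mixture of $\nu_b$ and a point mass at $0$. ∎

## C. Proof of Theorem 6

**Priors.** Let $k=\lfloor n/\log^3n\rfloor$, and choose $N=2^\ell$ with $100n\le N<200n$. There are $N$ *prize arms*, indexed by $\{0,1\}^\ell$. There are also *cells* $(v,a,b)\in[\ell]\times[k]\times[n]$, each containing arms $(v,a,b,u)$ for $u\in[N]$. For large $n$, the number of arms is $(\ell kn+1)N\le n^3$.

The $L=n^k$ priors are indexed by $c\in[n]^k$. For a small $\eta>0$, an instance from $P^{(c)}$ is generated as follows.

1. Each cell receives an independent fair bit $x_{v,a,b}$, and its arms have mean $x_{v,a,b}/8$.
2. Let $Z_v=\sum_ax_{v,a,c_a}\bmod2$. Prize arm $Z=(Z_1,\dots,Z_\ell)$ has mean $1/2$, and the other prize arms have mean $0$.
3. Independently, with probability $1/20$, a *lure* is placed at a uniformly random $(v,a,u)$. The mean of arm $(v,a,c_a,u)$ is then changed to $1$, and the means of $(v,a,b,u)$ for $b\ne c_a$ are changed to $1-\eta$.

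The optimal arm is $(v,a,c_a,u)$ if there is a lure, and prize arm $Z$ otherwise. The possibility of a lure makes TS visit the cells that determine $Z$.

**OracleTS earns at least $n/5$ per task.** It pulls only prize arms and arms in the cells $(v,a,c_a)$. Let $p_t$ be its posterior probability, before round $t$, that there is no lure. If arm $(v,a,c_a,u)$ is unpulled, the history is as likely with a lure at $(v,a,u)$ as with no lure. That arm is therefore optimal with posterior probability $p_t/(19\ell kN)$. At least $N-n\ge0.99N$ arms of each cell are unpulled, so each cell $(v,a,c_a)$ is pulled in round $t$ with probability at least $p_t/(20\ell k)$.

By stopping at the first round with $p_t<1/20$, the probability that there is no lure and such a round occurs is at most $1/20$. Now fix an instance without a lure. In each round with $p_t\ge1/20$, each cell $(v,a,c_a)$ with bit $1$ is pulled and pays $1$ with probability at least $1/(3200\ell k)$. Cells with bit $0$ never pay.

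After $\lfloor n/2\rfloor$ rounds, estimate each bit $x_{v,a,c_a}$ by whether its cell has paid, and let $\hat A$ be the resulting prize arm. It equals the optimal arm $A_*$ with probability at least

$$1-\frac1{20}-\frac1{20}-\ell k\exp\Big(-\frac{\lfloor n/2\rfloor}{3200\ell k}\Big)=0.9-o(1),$$

because $n/(\ell k)=\Omega(\log^2n)$. In any later round $t$, with history $H_t$, TS satisfies

$$\mathbb P(A_t=A_*)=\mathbb E\sum_i\mathbb P(A_*=i\mid H_t)^2\ge\mathbb P(A_*=\hat A)^2\ge0.8$$

for large $n$. The optimal mean is at least $1/2$, and there are at least $n/2$ such rounds. The expected reward is thus at least $n/5$.

**Any agent earns at most $0.15mn$.** Let $m\le m_0=k^k/(100\ell)$. Since $\log k/\log n\to1$, we have $m_0=L^{1-o(1)}$. Choose $\eta\le1/(200m_0n)$. By coupling, replacing $\eta$ with $0$ changes the expected reward of any agent by at most $m^2n^2\eta\le0.005mn$. We make this replacement.

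In the *null model*, $Z$ is instead uniform and independent of everything else. Within a task, the agent acts as it would with no prize and no lure until it pulls prize arm $Z$ or an arm changed by the lure. In the run without them, each pull lands on such an arm with probability at most $1/N$. All other arms have mean at most $1/8$. The expected reward in the null model is therefore at most $(1/8+n/N)mn\le0.135mn$.

Say that a task *opens* $c$ if, for some $v$, it pulls arms in all $k$ cells $(v,a,c_a)$. If a task does not open $c$, each $Z_v$ includes a fair bit from an unvisited cell. Then $Z$, the lure, and the bits of the visited cells have the same joint law under $P^{(c)}$ as in the null model. So every $m$-task history that never opens $c$ has the same probability in both models. Their total variation distance is at most the null probability that $c$ is ever opened.

By the AM–GM inequality, one task opens at most $\ell(n/k)^k$ of the $n^k$ indices. The total variation distance, averaged over $c$, is thus at most $m\ell k^{-k}\le0.01$. Under the uniform meta-prior, the agent earns at most

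$$(0.135+0.01+0.005)\,mn=0.15\,mn.$$

OracleTS earns at least $0.2mn$, and so $\Gamma(m,n;Q)\ge mn/20$. ∎
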